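# On the Global Optimality of Local Minima in Constant Modulus Probing Signal Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant modulus probing signals for a MIMO radar are usually designed by locally minimizing a fourth order trigonometric polynomial. In this paper, we ask for which targets a local search must find the best design. Consider $M$ antennas, code length $L$, and least squares matching of a positive definite covariance $R$. We prove that if $R^{-1}$ is strictly diagonally dominant and $L$ exceeds an explicit bound, equal to $4M(M-1)$ for $R=I$, then every second-order stationary point matches $R$ exactly. When sidelobes at a fixed number of delays are also penalized, the objective at every such point is bounded independently of $L$. Both results extend to beam pattern matching on an orthogonal grid with one direction of interest. For covariance matching, the dominance threshold cannot be raised, already for $M=8$, and the order $M^2$ of the length cannot be lowered for second-order stationary points. We also construct nearly omnidirectional targets that have spurious local minima at all large lengths.

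**Index Terms**

MIMO radar, Constant modulus probing signal, Beam pattern, Local minima, Diagonal dominance.

## I. Introduction

A collocated MIMO radar shapes its beam through the covariance of the transmitted waveforms. Its amplifiers require these waveforms to have constant modulus, which makes their design nonconvex.

Two kinds of design procedure are common. In [1] and [2], a covariance matrix is chosen to fit the desired beam pattern, and in [3], Li, Stoica and Zheng synthesize a waveform from such a matrix. In [4], Wang, Wang, Liu and Luo instead optimize the phases directly, with penalties on the correlation sidelobes. In [5], the same model is solved by ADMM, with convergence to a stationary point.

Less is known about the quality of the resulting points. Building on [6], the authors of [4] show that local minima of a single squared Hermitian form are $1/2$-approximations, relative to the range of the objective. In [7], the same ratio is given for a sum of correlation terms. Such bounds allow an error of order $L^2$. In [8], Benedetto and Fickus prove that the frame potential has no spurious local minima, but they constrain the norm of each vector and not the modulus of each entry.

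We ask instead which targets have no bad local minima at all. We find a sufficient condition that does not involve the conditioning of the target covariance, namely diagonal dominance of its inverse. Section II proves this, and gives an optimality certificate for the full model of [4]. Section III shows in what sense the hypotheses are sharp, and Section IV gives examples.

The dimension count for the Hessian used below is familiar from the analysis of Burer–Monteiro factorizations [9]. In the language of [10], Theorem 1 identifies points at which the constant modulus parametrization has the "$2\Rightarrow1$" property. Conditions on regression coefficients also appear in the construction of correlated binary variables [11], where the question is existence rather than local search.

## II. Problem Formulation and Analysis

### A. System parameters

Let $M\ge2$, and let $X$ be the $L\times M$ signal matrix with rows $x_\ell^H$. The snapshots $x_\ell$ lie in the set $\mathbb T^M$ of vectors with unit modulus entries. Put

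$$G_k=\sum_{\ell=1}^{L-k}x_\ell x_{\ell+k}^H,\qquad G=G_0=X^HX,\qquad \hat R=G/L .$$

The steering vector is $a_\theta=(e^{\mathrm i\pi j\sin\theta})_{j=0}^{M-1}$. The angle grid is $\Theta$, and $\hat\Theta\subseteq\Theta$ contains the $K\ge1$ directions of interest.

For a positive definite $R$ with unit diagonal, let $P=R^{-1}$ and define

$$\rho(R)=\max_j\frac{\sum_{k\ne j}|P_{jk}|}{P_{jj}},\qquad \gamma(R)=M\,\frac{1+\rho(R)}{1-\rho(R)}\,\max_jP_{jj}.$$

The second quantity is used only when $\rho(R)<1$, that is, when $P$ is strictly diagonally dominant. The letters $C$ and $c$ denote positive constants independent of $L$ and $X$.

### B. Model formulation

We minimize $f=F(\alpha,G)+h(X)$ over $\alpha\in\mathbb R$ and the phases of $X$, where

$$h(X)=\sum_{k=1}^d\ \sum_{\theta,\theta'\in\hat\Theta}w_{\theta\theta'}^2\,|a_\theta^HG_ka_{\theta'}|^2 .$$

We allow $d=0$, in which case $h=0$. The model of [4], with desired pattern $p$ and positive weights, is

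$$F=w_b^2\sum_{\theta\in\Theta}|\alpha p(\theta)-a_\theta^HGa_\theta|^2+w_{cc}^2\sum_{\substack{\theta\ne\theta'\\ \theta,\theta'\in\hat\Theta}}|a_\theta^HGa_{\theta'}|^2. \tag{B}$$

Covariance matching, for a positive definite target $R$ with unit diagonal, is

$$F=\|G-\alpha R\|_F^2. \tag{C}$$

Call $\Theta$ the *orthogonal grid* if the $a_\theta$ are the $M$ DFT vectors. On this grid, take $p>0$ with mean one, and let $R_p=\frac1M\sum_\theta p(\theta)a_\theta a_\theta^H$. After rescaling $\alpha$ and the weights, the first sum in (B) becomes

$$F=\|\mathcal PG-\alpha R\|_F^2,\qquad R=R_p, \tag{O}$$

where $\mathcal P$ is the orthogonal projection onto circulant matrices. Thus (B) on this grid is (O) when $K=1$, and is (C) when $K=M$ and $w_{cc}=w_b$. In model (C), $\mathcal P$ will denote the identity.

A *second-order point* is a stationary point of $f$ with positive semidefinite Hessian. Every local minimum is one. Let $F_*$ be the minimum of $F$ over $\alpha$ and all Hermitian $G$ with diagonal entries $L$, so that $F_*\le f_{\min}$. Finally, put

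$$n=2(M-1)+2dK^2 .$$

### C. Analysis of local minima

We first bound the delayed correlations.

**Lemma 1:** At every second-order point, $h\le C$. Moreover, the snapshots of any signal can be multiplied by unit scalars so that $h\le C$. Here $C$ depends only on $M,d,K$ and the weights.

*Proof:* Replacing $x_\ell$ by $e^{\mathrm i\psi_\ell}x_\ell$ leaves $G$ unchanged. For both claims it therefore suffices to bound $h$ where its Hessian in $\psi$ is positive semidefinite.

Write $h=\sum_r\varphi_r^2$ with $m=2dK^2$ real residuals. Each has the form

$$\varphi_r=\sum_\ell\operatorname{Re}\big(b_{r\ell}e^{\mathrm i(\psi_\ell-\psi_{\ell+k})}\big),\qquad |b_{r\ell}|\le b:=M^2\max w_{\theta\theta'},$$

for some $k\geq1$. Hence $\operatorname{tr}\nabla^2\varphi_r=-2\varphi_r$ and $\|\nabla^2\varphi_r\|_{\rm op}\le4b$. The matrix $H=\sum_r\varphi_r\nabla^2\varphi_r$ is nonnegative on the common kernel of the $\nabla\varphi_r$, so it has at most $m$ negative eigenvalues. Therefore

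$$2h=-\operatorname{tr}H\le m\|H\|_{\rm op}\le4bm\sqrt{mh},$$

and $h\le4b^2m^3$. ∎

The next two lemmas bound the following sublinear functional from opposite sides:

$$N_j(z)=\|z\|_\infty+\operatorname{Re}z_j\ \ge0 .$$

**Lemma 2:** At a second-order point, let $Q$ be the off-diagonal part of the Hermitian matrix $\nabla_GF/(2L)$, with columns $q_j$. Then

$$N_j(\hat Rq_j)\le\frac{2n}{L}\|q_j\|_1+\xi\qquad\text{for all }j, \tag{1}$$

where $\xi=0$ if $d=0$, and $\xi=C/L$ otherwise. The constant depends only on $M,d,K$ and the weights.

*Proof:* Fix $j$ and move only the phases of antenna $j$, by $x_{\ell j}\mapsto e^{\mathrm itu_\ell}x_{\ell j}$. Let $\zeta_\ell=\bar x_{\ell j}(Qx_\ell)_j$. Then $|\zeta_\ell|\le\|q_j\|_1$, and

$$\operatorname{tr}(QG(t))=\text{const}+2\sum_\ell\operatorname{Re}(e^{-\mathrm itu_\ell}\zeta_\ell).$$

Each summand of $\varphi_r$ involves two snapshots. So, as a function of these phases, $\varphi_r$ has partial derivatives and Hessian norm at most $C$. By Lemma 1, $|\varphi_r|\le C$. Stationarity now gives $|\operatorname{Im}\zeta_\ell|\le C/L$.

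The conditions $\dot G=0$ and $\dot\varphi_r=0$ for all $r$ impose at most $n$ real linear equations on $u$. For their solutions,

$$0\le\ddot f\le-4L\sum_\ell u_\ell^2\operatorname{Re}\zeta_\ell+C\|u\|_2^2 .$$

Any $n+1$ indices support a nonzero solution. Hence at most $n$ of the numbers $\operatorname{Re}\zeta_\ell$ exceed $C/L$. When $d=0$, both error terms $C/L$ are zero.

Finally, $\hat Rq_j=\frac1L\sum_\ell\bar\zeta_\ell\,(\bar x_{\ell j}x_\ell)$, and each vector $\bar x_{\ell j}x_\ell$ is unimodular with $j$th entry one. Thus

$$N_j(\hat Rq_j)\le\frac1L\sum_\ell(|\zeta_\ell|+\operatorname{Re}\zeta_\ell)\le\frac1L\sum_\ell\big(2\max(\operatorname{Re}\zeta_\ell,0)+|\operatorname{Im}\zeta_\ell|\big),$$

which gives (1). ∎

**Lemma 3:** Let $\rho(R)<1$, $0\le\lambda\le1$ and $R_\lambda=\lambda R+(1-\lambda)I$. Every vector $q$ whose $j$th entry is zero satisfies

$$\|q\|_1\le\gamma(R)\,N_j(R_\lambda q).$$

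*Proof:* Write $\rho=\rho(R)$, $v=Rq$ and $z=R_\lambda q=\lambda v+(1-\lambda)q$. Since $(Pv)_j=0$, we have $|v_j|\le\rho\|v\|_\infty$. Choose $k$ with $|v_k|=\|v\|_\infty$. Dominance gives $\operatorname{Re}(\bar v_k(Pv)_k)\ge0$, so $\|z\|_\infty\ge\lambda\|v\|_\infty$. Consequently

$$|z_j|=\lambda|v_j|\le\rho\|z\|_\infty,\qquad N_j(z)\ge(1-\rho)\|z\|_\infty .$$

The first inequality holds for every $j$ and every $z$ with $(R_\lambda^{-1}z)_j=0$. Give the other entries of $z$ modulus one, with phases that maximize $|z_j|$. This shows that $\rho(R_\lambda)\le\rho$.

Also $R_\lambda^{-1}\preceq\lambda P+(1-\lambda)I$ and $P_{kk}\ge1$. Hence the moduli of the entries of $R_\lambda^{-1}$ sum to at most $M(1+\rho)\max_kP_{kk}$. The claim follows from $q=R_\lambda^{-1}z$. ∎

The first consequence is a test on the output of a local search. In model (B) it holds for every grid, pattern, set of directions and choice of weights.

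**Theorem 1:** In any of the models, let a second-order point have $\hat R\succ0$ and $\rho(\hat R)<1$.

1. If $d=0$ and $L>2n\gamma(\hat R)$, then $f=F_*$, so the point is a global minimum.
2. If $L\ge4n\gamma(\hat R)$, then $f\le F_*+C\gamma(\hat R)^2$.

*Proof:* Write $\gamma=\gamma(\hat R)$. Lemmas 2 and 3 give $(1-2n\gamma/L)\|q_j\|_1\le\gamma\xi$. Also $\partial F/\partial\alpha=0$. So the gradient of $F$ in $\alpha$ and the off-diagonal entries of $G$ vanishes in the first case, and has norm at most $C\gamma$ in the second.

In these variables $F$ is a nonnegative convex quadratic whose Hessian does not depend on $L$. Hence $F-F_*$ is at most a constant times the squared norm of that gradient. Lemma 1 bounds $h$. ∎

Our main result places the hypothesis on the target alone.

**Theorem 2:** Consider model (C) or (O) with $\rho(R)<1$.

1. If $d=0$ and $L>4(M-1)\gamma(R)$, every second-order point has $f=0$.
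2. If $L\ge4n\gamma(R)$, every second-order point has $f\le C$.

*Proof:* Put $\gamma=\gamma(R)$, $\lambda=\alpha/L$, $\tilde R=\mathcal P\hat R$ and

$$\Delta=\tilde R-\lambda R=Q+(1-\lambda)I .$$

Stationarity in $\alpha$ gives $\operatorname{tr}(\Delta R)=0$. Hence $\lambda=\operatorname{tr}(\hat RR)/\|R\|_F^2\ge0$.

Inequality (1) also holds with $\tilde R$ in place of $\hat R$. Indeed, in model (O) the matrix $Q$ is circulant. With $\Pi$ the cyclic shift, $\tilde Rq_j=\frac1M\sum_k\Pi^{-k}\hat Rq_{j+k}$ and $N_j(\Pi^{-k}z)=N_{j+k}(z)$, so we can average (1).

Suppose first that $\lambda\le1$. Then $R_\lambda=\tilde R-Q$. Choose $j$ with $\|q_j\|_2$ largest. The entries of $Qq_j$ are $q_k^Hq_j$, so $N_j(-Qq_j)=0$. Lemma 3 and subadditivity give

$$\|q_j\|_1\le\gamma N_j(\tilde Rq_j)\le\frac{2n\gamma}{L}\|q_j\|_1+\gamma\xi .$$

Suppose next that $\lambda>1$. Then

$$\operatorname{tr}(\tilde RQ)=\|\Delta\|_F^2+(\lambda-1)M\ge\|\Delta\|_F^2 .$$

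We have $\lambda Q=P\tilde RQ-P\Delta Q$. Both $\sum_{j,k}|P_{jk}|$ and $M\|P\|_{\rm op}$ are at most $\gamma$, and $\|Q\|_F\le\|\Delta\|_F$. Summing the moduli of the entries yields

$$\sum_j\|q_j\|_1\le\gamma\Big(\sum_j\|\tilde Rq_j\|_\infty+\|\Delta\|_F^2\Big)\le\gamma\sum_jN_j(\tilde Rq_j)\le\frac{2n\gamma}{L}\sum_j\|q_j\|_1+M\gamma\xi .$$

In both cases, $(1-2n\gamma/L)\|Q\|_F\le M\gamma\xi$. Since $M(1-\lambda)=-\operatorname{tr}(QR)$, we also have $\|\Delta\|_F\le C\|Q\|_F$. Both claims follow from $F=L^2\|\Delta\|_F^2$ and Lemma 1. ∎

For fine grids, such as the one used in [4], we obtain a qualitative statement near the omnidirectional pattern.

**Proposition:** In model (B), let $K=1$, and let $e^{\mathrm i\pi\sin\theta}$ take at least $2M-1$ values on $\Theta$. There are $\delta>0$, $L_1$ and $C$ with the following property. If $|p-1|\le\delta$ on $\Theta$ and $L\ge L_1$, every second-order point has $f\le F_*+C$, and has $f=F_*$ when $d=0$.

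*Proof:* Let $r\in\mathbb C^{M-1}$ collect the sums along the superdiagonals of $\hat R$. After $\alpha$ is eliminated, $F/L^2$ is a quadratic $\Phi_p(r)$. By the assumption on the grid, $\Phi_1$ is a positive definite form. So for $p$ near $1$, $\Phi_p$ is uniformly strongly convex, and its minimizer $r_p$ tends to $0$ as $p\to1$. The matrix $Q$ is Toeplitz and represents the gradient of $\Phi_p$. Hence

$$F-F_*\le CL^2\|Q\|_F^2,\qquad \operatorname{tr}(Q\hat R)\ge\|Q\|_F\,(c\|r-r_p\|-C\|r_p\|).$$

If the claim fails, there are second-order points with $p\to1$, $L\to\infty$, $Q\ne0$ and $\xi/\|Q\|_F\to0$. Pass to a subsequence with $Q/\|Q\|_F\to T\neq0$ and $\hat R\to R_\infty$. Sum (1) over $j$ and divide by $\|Q\|_F$. The lower bound on $\operatorname{tr}(Q\hat R)$ then shows that $R_\infty T=0$ and $r\to0$.

Write $T_{jk}=t_{k-j}$ and $R_\infty=\sum_vvv^H$, so that $Tv=0$ for each $v$. Extend $v$ by zero outside $1,\dots,M$, and put

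$$b_j=\sum_{k>0}t_kv_{j+k},\qquad b_j'=\sum_{k<0}t_kv_{j+k}.$$

Then $b'_j=-b_j$ for $1\le j\le M$, while $b_j\overline{b_j'}=0$ for all other $j$. So $\sum_{j\in\mathbb Z}b_j\overline{b'_j}=-\sum_{j=1}^M|b_j|^2$.

Summed over $v$, the left side is a combination of the off-diagonal sums of $R_\infty$, which vanish. Thus $b_1=\dots=b_M=0$ for every $v$. Choose $v$ with $v_M\ne0$. The equations $b_{M-1}=0,\ b_{M-2}=0,\dots$ give $t_1=0,\ t_2=0,\dots$ in turn, contradicting $T\ne0$. ∎

## III. Sharpness of the Conditions

### A. Spurious local minima at all large lengths

We say that a target has *persistent traps* if, for every fixed $d$, $\hat\Theta$ and weights, and all large $L$, there is a local minimum with $f\ge f_{\min}+cL^2$. Below, $J$ is the all-ones matrix.

**Lemma 4:** Let $Q$ be Hermitian with zero diagonal, and let $g(x)=x^HQx$. Let $y_1,\dots,y_N$ be local minima of $g$ on $\mathbb T^M$, each strict up to a common phase. Suppose that $\bar R=\frac1N\sum_sy_sy_s^H\succ0$, and that $g(y)<\operatorname{tr}(Q\bar R)$ for some $y\in\mathbb T^M$.

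Then there are targets $R$ arbitrarily close to $\bar R$ with persistent traps in model (C). If $Q$ and $\bar R$ are circulant, so is $R$, and the corresponding pattern has persistent traps in model (B) on the orthogonal grid.

*Proof:* For small $\epsilon>0$, the implicit function theorem gives $\tau=O(\epsilon)$ such that $\Delta=\epsilon Q+\tau I$ satisfies $\operatorname{tr}\Delta(\bar R-\Delta)=0$. Let $R=(\bar R-\Delta)/(1-\tau)$. Since $\operatorname{tr}(\Delta R)=0$, we obtain for all $\alpha$ and $X$

$$f=2L\epsilon\sum_\ell g(x_\ell)+\text{const}+E,\qquad E=\|\mathcal PG-\alpha R-L\Delta\|_F^2+h . \tag{2}$$

In model (B), $E$ also contains the zero-delay cross terms, which vanish for circulant $G$. In either case $E\ge0$.

Form a reference signal using each $y_s$ a total of $L/N+O(1)$ times. Choose the snapshot phases by Lemma 1, and take $\alpha=L(1-\tau)$. Then $G=L\bar R+O(1)$ and $E\le C$.

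Around each circle $\{e^{\mathrm i\psi}y_s\}$ choose a closed neighborhood on which $g\ge g(y_s)$, and on whose boundary $g\ge g(y_s)+b$ for some $b>0$. Minimize $f$ with every snapshot confined to its neighborhood. By (2), no snapshot of the minimizer lies on a boundary once $2L\epsilon b>C$. The minimizer is therefore a local minimum of $f$, and its value is within $C$ of the reference value.

Now replace a fraction $\sigma$ of each group of reference snapshots by $y$, and choose the phases again. By (2), the value changes by at most $-c\sigma L^2+C\sigma^2L^2+O(L)$. A small fixed $\sigma$ completes the proof. ∎

**Theorem 3:** The following targets have persistent traps.

1. In model (C) with $M=8$, for every $\delta>0$, a target with $\rho(R)<1+\delta$.
2. In model (B) on the orthogonal grid, for every large prime $M\equiv3\pmod4$, a pattern with $\rho(R_p)<5$. It equals $1/5+o(1)$ at broadside and $1+o(1)$ elsewhere, as $M\to\infty$.
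3. In model (C), for every large $M$ such that $M-1\equiv3\pmod4$ is prime, a target with $\|R-I\|_{\rm op}<2/\sqrt M$.

*Proof of part 1:* Group the antennas into pairs $x_k^\pm$, $k\in\mathbb Z_4$. Define the linear coordinates $\mu_k=(x_k^++x_k^-)/2$ and $t_k=(x_k^+-x_k^-)/(2\mathrm i)$. For small $\eta,\kappa>0$, let

$$g=\|t\|_2^2-2\eta\operatorname{Re}(t^HB\mu),\qquad (B\mu)_k=\mu_{k+1}+\kappa\mu_{k+2}.$$

The diagonal of this Hermitian form is constant on $\mathbb T^8$ and can be discarded.

For $s\in\{\pm1\}^4$, use real local coordinates $(r,u)$ given by $\mu_k=s_k\sqrt{1-\eta^2r_k^2}\,e^{\mathrm iu_k}$ and $t_k=\eta r_ke^{\mathrm iu_k}$. Then

$$g/\eta^2=\|r\|_2^2-2\sum_{k,l}B_{kl}\,r_ks_l\sqrt{1-\eta^2r_l^2}\,\cos(u_k-u_l).$$

Fix $u_0=0$. At $\eta=\kappa=0$, this function has a nondegenerate minimum at $r_k=s_{k+1}$, $u=0$. The minimum persists for small $\eta,\kappa$, and still has $u=0$ because the function is even in $u$. Call it $y_s$.

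As $\eta\to0$, we have $r\to Bs$ and $g(y_s)/\eta^2\to-\|Bs\|_2^2$. This limit depends on $s$, so some $y_s$ lies below the average of the sixteen values.

It remains to estimate $\rho(\bar R)$. Consider the linear function $v=(\eta B\mu-t)/\eta^3$ of $x$. At $y_s$, stationarity in $r$ gives

$$v_k=\frac{r_k(B^Tr)_k}{\mu_k}\ \longrightarrow\ s_k(Bs)_k(B^TBs)_k\qquad(\eta\to0).$$

Here $(B^TBs)_k=(1+\kappa^2)s_k+\kappa(s_{k-1}+s_{k+1})$. So the limit is a linear function of $s$ plus

$$\kappa\,\big(s_{k-1}s_ks_{k+1}+\kappa s_ks_{k+1}s_{k+2}+\kappa s_{k-1}s_ks_{k+2}\big).$$

For uniform $s$, these four cubic polynomials are orthogonal to the linear functions. Their Gram matrix is $\Gamma=\kappa^2(I+O(\kappa))$.

The second moment matrix $\Sigma$ of $(\mu,v)$ thus tends to an invertible matrix, whose inverse has $vv$-block $\Gamma^{-1}$. In particular $\bar R\succ0$ for small $\eta$. For every $x\in\mathbb C^8$,

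$$\eta^6x^H\bar R^{-1}x=\eta^6(\mu,v)^H\Sigma^{-1}(\mu,v)\ \longrightarrow\ t^H\Gamma^{-1}t .$$

So $\eta^6\bar R^{-1}\to\frac14\Gamma^{-1}\otimes\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, and $\rho(\bar R)\to1+O(\kappa)$. Choose $\kappa$ small, then $\eta$ small, and apply Lemma 4. ∎

*Proof of part 2:* We use Paley's matrix [12] and a vector of the type studied by Björck [13]. Let $\chi$ be the Legendre symbol modulo $M$, and $W_{jk}=\chi(j-k)$. Then $W^T=-W$, $W\mathbf1=0$ and $W^2=J-MI$.

Define $\beta<0$ by $1+(M-1)\beta=-\sqrt{M/5}$, and put

$$\sigma=\sqrt{1-\beta^2},\qquad a=\frac{1-\beta}{\sigma}\ge1,\qquad b=\frac{\sigma+a\beta}{\sqrt{M/5}}>0,$$

$$Q=-\mathrm iW+b(J-I),\qquad y=(1-\beta)e_0+\beta\mathbf1+\mathrm i\sigma\chi\in\mathbb T^M .$$

Direct multiplication gives $((Q+bI)y)_k=-ay_k$ for $k\ne0$. So $y$ is stationary for $g$. For a phase perturbation $u$ with $u_0=0$, the second-order term of $g$ is

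$$a\|u\|_2^2+b\Big|\sum_ku_ky_k\Big|^2+\beta\sigma\sum_{j,k}u_ju_kW_{jk}(\chi_k-\chi_j).$$

The last term has modulus at most $2|\beta|\sqrt M\,\|u\|_2^2$, and $2|\beta|\sqrt M\to2/\sqrt5<1$. Hence $y$ and its cyclic shifts are strict local minima up to phase.

These shifts are the columns of the Hermitian matrix $Y=(1-\beta)I+\beta J+\mathrm i\sigma W$, so $\bar R=Y^2/M$. Its eigenvalues are $1/5$ on $\mathbf1$, and $(1-\beta\pm\sigma\sqrt M)^2/M$ on the other eigenspaces of $\mathrm iW$. Therefore

$$\bar R^{-1}=(1+o(1))I+\frac{4+o(1)}{M}J-\frac{2+o(1)}{M}\,\mathrm iW,$$

and $\rho(\bar R)\to\sqrt{20}<5$.

Finally, $\bar R$ is a convex combination of the matrices $a_\theta a_\theta^H$ with positive weights. The values $g(a_\theta)$ are not all equal, so one is below $\operatorname{tr}(Q\bar R)$. Lemma 4 applies. ∎

*Proof of part 3:* Let $W$ be Paley's skew conference matrix of order $M$ [12]. It has zero diagonal and entries $\pm1$ elsewhere, with $W^T=-W$ and $W^2=-(M-1)I$.

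Take $Q=-\mathrm iW$ and $y_j=e_j+\mathrm iWe_j$. Then $Qy_j=-y_j-(M-2)e_j$, so $y_j$ is stationary and $g(y_j)=-2(M-1)$. With $u_j=0$, the second-order term of $g$ is $\|u\|_2^2$. Moreover, $\bar R=I+2\mathrm iW/M$, so $\|\bar R-I\|_{\rm op}<2/\sqrt M$.

To find a better point, split the indices into halves $A$ and $A'$. Put random signs $s$ on $A$, and $\mathrm i$ times the signs of $W_{A'A}s$ on $A'$. Then $g=-2\|W_{A'A}s\|_1$, whose mean is at most $-cM^{3/2}$ by Khintchine's inequality. Lemma 4 applies for large $M$. ∎

In part 2 the desired pattern is attainable up to a bounded error. Transmitting each $a_\theta$ a total of $Lp(\theta)/M+O(1)$ times, with phases from Lemma 1, gives $f\le C$. A local search can nevertheless stop at a value of order $L^2$.

### B. The code length

**Theorem 4:** Let $m\ge4$ be the order of a real Hadamard matrix, $M=2m$, $L=M^2/4$ and $d=0$. There is a target with $|R_{jk}|\le3/L$ for $j\ne k$ such that model (C) has a second-order point which is not a global minimum.

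These targets have $\rho(R)=O(1/M)$ and $\gamma(R)=(1+o(1))M$. Theorem 2 is therefore sharp for them up to a factor $16+o(1)$ in $L$.

*Proof:* Let $\omega_1=\mathbf1,\omega_2,\dots,\omega_m$ be the columns of the Hadamard matrix. For each $s\ge2$, take $m/2$ pairs of snapshots $(\omega_s;\pm\omega_s)$. Add the $m$ snapshots

$$z_k=(\mathbf1;v_k),\qquad v_k=(-1)^k\big(\mathbf1+(\mathrm i-1)e_k\big).$$

Without the terms $(\mathrm i-1)e_k$ we would have $G=LI$. With them, the off-diagonal entries of $G$ have modulus at most $2$.

Take $Q=(J_m-I_m)\oplus0$ and $\bar R=\hat R$. Define $R$, $\Delta$ and $\alpha$ as in the proof of Lemma 4, with $\epsilon$ small. Then (2) holds, and $E=0$ at our signal. The $z_k$ maximize $g$ and all other snapshots minimize it, so the point is stationary.

Since $\dot G$ has zero diagonal and $\|R-I\|_F^2\le M$, we have along any direction

$$\ddot f=2\|\dot G-\dot\alpha R\|_F^2+2L\epsilon\sum_\ell\ddot g(x_\ell)\ \ge\ \|\dot G\|_F^2+2L\epsilon\sum_k\ddot g(z_k).$$

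Let $u_{kj}$ be the phase velocities of $z_k$. For $j\le m$, the entry $(j,m+k)$ of $x_\ell x_\ell^H$ is real for every snapshot except $z_k$, where it is $\pm\mathrm i$. Hence

$$|\operatorname{Re}\dot G_{j,m+k}|=|u_{kj}-u_{k,m+k}|,\qquad\text{while}\qquad \ddot g(z_k)\ge-2m\sum_{j\le m}(u_{kj}-u_{k,m+k})^2 .$$

So $\ddot f\ge0$ whenever $4Lm\epsilon\le1$, and the point is a second-order point.

To see that it is not global, replace one pair $(\omega_2;\pm\omega_2)$ by $(\omega_2;\pm\mathrm i\omega_2)$. This changes neither $G$ nor $f$. Rotate the first halves of $z_1$ and $z_2$ with phase velocities $\omega_2$ and $-\omega_2$. Then $\sum_\ell\ddot g(x_\ell)<0$. The diagonal blocks of $\dot G$ vanish, and its upper right block is $\mathrm i\omega_2(v_1-v_2)^H$.

Rotating the second halves of a pair $(\omega_2;\pm v)$ with velocities $\pm u$ leaves $g$ and the diagonal blocks of $\dot G$ unchanged. It adds $2\omega_2(\mathrm iu\circ v)^H$ to the upper right block, where $\circ$ is the entrywise product. Pairs with $v=\omega_2$ and $v=\mathrm i\omega_2$ are both present, so we can make $\dot G=0$. Then $\ddot f<0$, and the common value of the two signals is not the minimum. ∎

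## IV. Design Examples

The table lists three families covered by Theorem 2 in model (C). Each line follows by inverting $R$. Here $M\ge3$ and $0\le r<1$.

| Target | $\rho(R)$ | $\gamma(R)$ |
|---|---|---|
| Orthogonal waveforms, $R=I$ | $0$ | $M$ |
| Exponential correlation, $R_{jk}=r^{\lvert j-k\rvert}$ | $\dfrac{2r}{1+r^2}$ | $\dfrac{M(1+r)(1+r^2)}{(1-r)^3}$ |
| One beam over a floor, $R=(1-r)I+ra_\theta a_\theta^H$ | $\dfrac{r(M-1)}{1+r(M-2)}$ | at most $\dfrac{M(1+2rM)}{(1-r)^2}$ |

The first line is a constant modulus counterpart of the theorem of [8]. For $d=0$ and $L>4M(M-1)$, every local minimum satisfies $X^HX=LI$.

The other two families run from omnidirectional transmission toward a phased array, and they contain arbitrarily ill-conditioned targets. By contrast, the targets in part 3 of Theorem 3 have condition number tending to one.

On the orthogonal grid, the hypothesis can be read directly from the pattern. We have $\rho(R_p)<1$ exactly when the zeroth DFT coefficient of $1/p$ exceeds the sum of the moduli of the others.

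## V. Concluding Remarks

For covariance matching with a sufficiently long code, strict diagonal dominance of $R^{-1}$ rules out spurious local minima. With sidelobe penalties, it leaves only an additive error independent of the length. No larger threshold on $\rho(R)$ gives either conclusion for all targets, although an individual target with $\rho(R)\ge1$ may still be free of traps.

Three questions remain open. Theorem 4 concerns second-order points, so a shorter code might suffice for true local minima. For model (O), the best threshold valid for all $M$ is only located between $1$ and $5$. For model (B) with general grids and several directions of interest, we have the certificate of Theorem 1, but no condition on the pattern alone.
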